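# On the Length of Negative Examples That RPNI Needs under Arbitrary State-Merging Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** RPNI learns regular languages by merging states of a prefix tree automaton. Numai and Kobayashi let its original version, which does not fold nondeterministic transitions, follow any total order on words. They gave two conditions on the order for identification in the limit. We determine the cost, in negative data, of weakening either condition, over alphabets with at least two letters.

The first condition asks that the words preceding the empty word be up-to-1-state infinite. We construct a single computable order that meets both conditions with 1 replaced by 2, and for each $m\ge4$ a target with $m$ states. Under this order, every finite positive sample extends to one on which RPNI fails unless some negative example is more than $(m-1)2^{m-4}$ times as long as the longest positive example. This is optimal up to a constant factor: under every order, the short positive examples and all negative examples up to $m2^m$ times that length suffice. If only the second condition is dropped, and the order has finite intervals, the factor 1 suffices.

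## 1 Introduction

RPNI, due to Oncina and García [2], identifies regular languages in the limit in the sense of Gold [3]. It visits the prefixes of the positive examples one by one, and merges each with an earlier state if the negative examples permit. The order of the visits is called a *state-merging strategy (SMS)*.

Numai and Kobayashi [1] extended the correctness of RPNI from the length-lexicographic order to a class $\mathcal O_{\rm R}$ of SMSs. The class is defined by two conditions:

1. The words preceding the empty word are up-to-1-state infinite.
2. From some *boundary* on, each word comes after its parent.

For such an SMS, one finite sample guarantees success however long the later positive examples are. Their argument against SMSs that violate the first condition uses a presentation that withholds negative examples. This raises the question of how far their theorem extends when negative examples arrive early, and how early they must arrive.

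We answer this question. Say that a presentation has *lead* $g$ if every positive example of length $n$ is preceded by all negative examples of length at most $g(n)$. Let $\mathcal O_k$ be the class of SMSs with finite intervals whose words before the empty word are up-to-$k$-state infinite. For nondecreasing $g$ and at least two letters, the picture is as follows.

| Class of SMSs | All of them identify the regular languages with lead $g$ |
|---|---|
| $\mathcal O_1$, with a boundary | always [1] |
| $\mathcal O_1$ | iff $n-g(n)$ is bounded above (Theorem 3) |
| $\mathcal O_2$, with a boundary | iff $g(n)/n\to\infty$ (Corollary 1) |
| all total orders | iff $g(n)/n\to\infty$ (Corollary 1) |

Our main result is the quantitative form of the last two rows. For targets with $m$ states, the worst-case ratio needed between the lengths of negative and positive examples is $\Theta(m2^m)$ (Theorems 1 and 2). One computable SMS in $\mathcal O_2$ with a boundary attains this for all $m$, however the algorithm chooses among the possible merges. Thus replacing 1 by 2 in the first condition already admits an SMS that is, up to a constant factor, as bad as any total order.

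Merging orders for learners with deterministic hypotheses are studied in [4, 5]. The work closest to ours besides [1] is that of García, Vázquez de Parga, Álvarez and Ruiz [6], whose learner of nondeterministic automata converges independently of the merging order. The principle behind Theorem 1 is theirs: any order works once negative examples exclude all overgeneralizing merges. The counting argument in Lemma 2 is known from the study of mergible states and universal automata [7, 8]. Our targets are Černý's automata [9], and Section 4 was suggested by the structure of stabilizers in free profinite semigroups [10]. As far as we know, the lower bound and the two thresholds are new. The proofs below use no result of these papers.

## 2 Preliminaries

### 2.1 Finite Automata

The alphabet $\Sigma$ contains two letters $a$ and $b$, and possibly others. The empty word is $\lambda$. We write $Pr(X)$ for the set of prefixes of words in $X$, and $\|X\|$ for the greatest length of a word in a finite set $X$.

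For a nonempty regular target $L$, let $D$ be its minimal complete DFA. It has state set $Q$, initial state $q_0$, final states $F$, and $m=|Q|$ states. The state reached from $q$ by $w$ is $q\cdot w$, and $L_q=\{z\mid q\cdot z\in F\}$. A state $q$ is *live* if $L_q\ne\emptyset$. Two words are *equivalent* if they reach the same state from $q_0$. We put
$${\uparrow}p=\{q\in Q\mid L_p\subseteq L_q\}.$$
Distinct states are distinguished by a word shorter than $m$. A nonempty difference $L_p\setminus L_q$ contains a word shorter than $m^2$.

The prefix tree automaton $PT(S_+)$ has states $Pr(S_+)$, initial state $\lambda$, final states $S_+$, and transitions $u\xrightarrow{\sigma}u\sigma$. For a partition $\pi$ of the states of an automaton $A$, the quotient $A/\pi$ has the blocks as states. It inherits the transitions, the initial state and the final states, and it may be nondeterministic.

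### 2.2 Total Orders

A set of words is *up-to-$k$-state infinite* if, in every DFA, at most $k$ states are reached by infinitely many of its words.

An SMS is a total order $\preceq$ on $\Sigma^*$. It has *finite intervals* if only finitely many words lie between any two words. It belongs to $\mathcal O_k$ if it has finite intervals and $\{w\mid w\preceq\lambda\}$ is up-to-$k$-state infinite. A word $w_b$ is a *boundary* if $u\prec u\sigma$ holds for all $u\in\Sigma^*$ and $\sigma\in\Sigma$ with $w_b\preceq u\sigma$.

Finite intervals are tacitly assumed in [1], for instance in its Lemma 1. With this reading, $\mathcal O_{\rm R}$ consists of the orders in $\mathcal O_1$ that have a boundary.

### 2.3 IIL Framework

A *sample* of $L$ is a pair $(S_+,S_-)$ of finite sets with $S_+\subseteq L$ and $S_-\cap L=\emptyset$. A *presentation* lists all words with their labels. For a nondecreasing $g:\mathbf N\to\mathbf N$, it has *lead* $g$ if each positive word $w$ comes after all negative words of length at most $g(|w|)$.

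An SMS *identifies $L$ with lead $g$* if, on every presentation of $L$ with lead $g$, all runs of Algorithm 1 on all sufficiently long initial parts output an automaton whose language is $L$. As in [1], it is the language of the output that must converge. The empty language is handled trivially and is ignored below.

## 3 RPNI and Safe Partitions

We restate the algorithm of [1].

> **Algorithm 1.** *Input:* a sample $(S_+,S_-)$ and an SMS $\preceq$.
>
> List $Pr(S_+)$ as $w_0\prec\dots\prec w_r$. Let $A_0=PT(S_+)$, and let $\pi_0$ consist of singletons.
>
> For $i=1,\dots,r$, obtain $\pi_i$ from $\pi_{i-1}$ as follows. Call a block *admissible* if its words precede $w_i$ and the quotient obtained by merging it with $\{w_i\}$ accepts no word of $S_-$.
>
> - If there is no admissible block, let $\pi_i=\pi_{i-1}$.
> - Otherwise merge $\{w_i\}$ with an admissible block. Prefer one that, together with $\{w_i\}$, is a $\sigma$-successor of a common block for some letter $\sigma$.
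>
> *Output:* $A_0/\pi_r$.

A *run* is an execution with any resolution of the remaining choices. In $\pi_i$, the words $w_0,\dots,w_i$ and their blocks are *processed*. All other blocks are singletons. Two processed blocks are never merged with each other.

A *segment* is a path in the quotient whose inner states are unprocessed. Such a path follows the prefix tree. Hence, if it goes from $B$ to $B'$ with label $y$, there is $u\in B$ with $uy\in B'$. In particular $|y|\le\|S_+\|$.

A partition $\pi$ is *safe* if $L(A_0/\pi)\subseteq L$, and a merge is safe if its result is. Merging can only enlarge the accepted language. Therefore all partitions of a run with a correct output are safe. Also, a safe merge is never forbidden by $S_-$.

For a block $B$, let $U_\pi(B)$ be the union of the sets ${\uparrow}(q_0\cdot u)$ over the words $u$ that lead to $B$ in $A_0/\pi$. This set is nonempty.

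**Lemma 1.** *If $\pi$ is safe and $U_\pi(B)=U_\pi(B')$, then merging $B$ with $B'$ is safe.*

*Proof.* The sets $U_\pi$ have three properties.

- The set of the initial block contains $q_0$.
- If $C\xrightarrow{\sigma}C'$ and $q\in U_\pi(C)$, then $q\cdot\sigma\in U_\pi(C')$.
- The set of a final block is contained in $F$, by safety.

These properties persist when $B\cup B'$ is given the common set. Following an accepting path for a word $w$, they yield $q_0\cdot w\in F$. □

**Lemma 2.** *If a partition $\pi_i$ of a run is safe, then its processed blocks have distinct sets $U_{\pi_i}$. In particular, there are at most $2^m-1$ of them.*

*Proof.* Let $B$ and $B'$ be processed blocks with $\min B\prec\min B'=w_j$. No merge took place at step $j$. So merging $w_j$ with the block of $\min B$ in $\pi_{j-1}$ makes the automaton accept a word of $S_-$. Merging $B$ with $B'$ in $\pi_i$ gives a coarser partition, which is therefore unsafe. Now apply Lemma 1. □

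## 4 Words for Up-to-2-state Infinite Languages

The lower bound needs many words that act differently on the target, although all of them, when appended to a suitable prefix, look alike to every small DFA. We prepare these words here.

For $m\ge4$, let $C_m$ have the states $0,\dots,m-1$ and the transitions
$$q\cdot a=q+1\bmod m,\qquad 0\cdot b=1,\qquad q\cdot b=q\quad(q\ne0).$$
Any further letter fixes all states. The initial state is $0$, and every state except $0$ is final. Let $L^{(m)}$ be the accepted language. The word $a^{m-q}$ is rejected from $q$ and from no other state, so $C_m$ is minimal. The word $b$ is accepted from every state.

Write $u\equiv_s v$ if $u$ and $v$ induce the same map on the states of every complete DFA with at most $s$ states. This is a decidable congruence of finite index, and $\equiv_{s+1}$ refines $\equiv_s$. For every word $w$,
$$w^i\equiv_s w^j\quad\text{if } i,j\ge s-1\text{ and } i\equiv j \pmod{s!}.\tag{1}$$

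Let $\Gamma=\{\mathsf d,\mathsf f,\mathsf h\}$. For $s\ge1$ put $\bar a=a^{s!-1}$, and define a morphism $\phi_s:\Gamma^*\to\Sigma^*$ and a word $e_s$ by
$$\phi_s(\mathsf d)=b\bar a,\qquad \phi_s(\mathsf f)=\bar a\,ba\,b\bar a,\qquad \phi_s(\mathsf h)=a(ba)^{s!},\qquad e_s=\phi_s(\mathsf f)^{s!}a.$$
By (1), we have $\phi_{s+1}(\alpha)\equiv_s\phi_s(\alpha)$ for all $\alpha\in\Gamma^*$, and $e_{s+1}\equiv_s e_s$.

For $1\le p\le q$, put
$$\tau_{p,q}=\mathsf d^{\,p-1}\,\mathsf f^{\,q-p}\,\mathsf h^{\,q-1}.$$
Let $T_q$ be the submonoid of $\Gamma^*$ generated by the words $\tau_{p',q'}$ with $q'\le q$.

**Lemma 3.** *Let $4\le m\le s$. The following hold in $C_m$.*

1. *Every word of $\phi_s(\Gamma^*)$ fixes $0$.*
2. *The word $e_s$ sends $0$ to $1$ and all other states to $2$.*
3. *For $1\le p\le q\le m-1$ and $\alpha\in T_q$, the word $\phi_s(\tau_{p,q}\alpha)$ sends a state $i$ to $0$ if $i<p$, to $q$ if $p\le i\le q$, and to $i$ if $i>q$.*

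*Proof.* The word $\bar a$ subtracts 1 modulo $m$. Hence $\bar aba$ sends $1$ to $2$ and fixes the other states. The word $ba$ identifies $0$ and $1$, and permutes the states other than $1$ in a cycle of length $m-1$. Hence $(ba)^{s!}$ sends $1$ to $0$ and fixes the other states.

It follows that the images of $\mathsf d,\mathsf f,\mathsf h$ all fix $0$, and act on $i\ge1$ by
$$\mathsf d: i\mapsto i-1,\qquad \mathsf f:i\mapsto\max(i-1,1),\qquad \mathsf h:i\mapsto i+1\bmod m.$$
This gives 1, 2, and the case $\alpha=\lambda$ of 3. By that case, every word of $\phi_s(T_q)$ fixes $\{0\}\cup\{q,\dots,m-1\}$ pointwise. This set contains the image of $\phi_s(\tau_{p,q})$, so 3 holds for all $\alpha\in T_q$. □

Write $\alpha\sim_s\beta$ if $\phi_s(\alpha)\equiv_s\phi_s(\beta)$. This is a decidable congruence of finite index on $\Gamma^*$. Call $\xi\in\Gamma^*$ *$(s,q)$-recurrent* if for every $\alpha\in T_q$ there is $\beta\in T_q$ with $\xi\alpha\beta\sim_s\xi$.

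**Lemma 4.** *There is a computable sequence $\xi_1,\xi_2,\ldots\in\mathsf f\,\Gamma^*$ such that $\xi_{s+1}\sim_s\xi_s$, and $\xi_s$ is $(s,q)$-recurrent for every $q\ge1$.*

*Proof.* Consider the finite graph on the $\sim_s$-classes whose edges are the right multiplications by the generators of $T_q$. A word is $(s,q)$-recurrent exactly when its class lies in a strongly connected component that no edge leaves. Therefore:

(i) Any word can effectively be made $(s,q)$-recurrent by appending a word of $T_q$.

(ii) Appending a word of $T_{q'}$ with $q'\le q$ preserves $(s,q)$-recurrence.

Each generator has the form $\mathsf d^i\mathsf f^j\mathsf h^{i+j}$. If $i$ or $j$ is at least $2\cdot s!$, lowering it by $s!$ keeps the $\sim_s$-class, by (1). Hence:

(iii) For $q\ge4\cdot s!$, the notion of $(s,q)$-recurrence does not depend on $q$.

Put $\xi_1=\mathsf f$, which suffices because $\sim_1$ has a single class. Given $\xi_s$, start with $\xi=\xi_s$. For $q=4(s+1)!$ down to $1$, perform two steps.

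- Append a word of $T_q$ that makes $\xi$ $(s+1,q)$-recurrent.
- Append another word of $T_q$ that restores $\xi\sim_s\xi_s$. It exists because $\xi_s$ is $(s,q)$-recurrent.

By (ii) and (iii), the final word can serve as $\xi_{s+1}$. □

In particular, for all $s'\ge s$,
$$\phi_{s'}(\xi_{s'})\equiv_s\phi_s(\xi_s)\quad\text{and}\quad e_{s'}\equiv_s e_s.\tag{2}$$

## 5 Length of Negative Examples

### 5.1 Proof of Sufficiency

**Theorem 1.** *Let the minimal complete DFA of $L$ have $m$ states. Suppose that $S_+$ contains all words of $L$ of length at most $m^2+m$, and that $S_-$ contains all words outside $L$ of length at most $m2^m\|S_+\|$. Then, under any SMS, every run outputs an automaton for $L$ with fewer than $2^m$ states.*

*Proof.* We first show that every $\pi_i$ is safe. This is clear for $\pi_0$. Suppose that $\pi_{i-1}$ is safe and $\pi_i$ is not. A merge then took place at step $i$, so $\pi_i$ has at most $2^m-1$ processed blocks by Lemma 2.

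Take a shortest word $w\in L(A_0/\pi_i)\setminus L$ and an accepting path for it, and run $D$ alongside. No pair of a block and a state of $D$ occurs twice, since otherwise $w$ could be shortened. So the path visits processed blocks at most $m(2^m-1)$ times. These visits cut it into at most $m2^m$ segments. Hence $|w|\le m2^m\|S_+\|$ and $w\in S_-$, which contradicts the admissibility of the merge.

We next show that the output accepts all of $L$. Let $u\in Pr(L)$ with $|u|\le m$, and put $p=q_0\cdot u$. Then $u\in Pr(S_+)$; let $B$ be its block in $\pi_r$. Suppose that a word $v$ leads to $B$ and that $L_p\not\subseteq L_{q_0\cdot v}$. Choose $z$ in the difference with $|z|<m^2$. Then $uz\in S_+$, so the output accepts $vz\notin L$, contrary to safety. Thus $U_{\pi_r}(B)={\uparrow}p$.

By Lemma 2, the block $B$ depends only on $p$; call it $B_p$. A shortest word reaching a live state $p$ has length less than $m$. This word and its one-letter extensions show that $B_p$ is final when $p\in F$, and that $B_p\xrightarrow{\sigma}B_{p\cdot\sigma}$ when $p\cdot\sigma$ is live. So the output contains a copy of the live part of $D$. The bound on its size follows from Lemma 2. □

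### 5.2 Construction of the Strategy

In this subsection and the next we prove the following theorem.

**Theorem 2.** *There is a computable SMS in $\mathcal O_2$, with boundary $\lambda$, that has the following property. For every $m\ge4$ and every finite $P\subseteq L^{(m)}$, there is a finite set $S_+$ with $P\subseteq S_+\subseteq L^{(m)}$ such that, whenever a run on a sample $(S_+,S_-)$ of $L^{(m)}$ outputs an automaton for $L^{(m)}$,*
$$\|S_-\|>(m-1)2^{m-4}\,\|S_+\|,$$
*and the output has more than $2^{m-3}$ states.*

The idea is to force RPNI to build a block for each of $2^{m-3}$ sets of states. These blocks are joined by long words in such a way that one wrong merge becomes visible only after a tour through $(m-1)2^{m-4}$ pairs of a block and a state.

Fix a computable sequence $m(s)$, $s\ge4$, with $4\le m(s)\le s$, that takes each value $m\ge4$ infinitely often. Put $n_3=1$. Stage $s\ge4$ produces a finite ordered set $G_s$, a finite set $P_s\subseteq L^{(m(s))}$ and a number $n_s$. Within the stage, write $m=m(s)$, $x=\phi_s(\xi_s)$ and $e=e_s$. The stage has a parameter $\ell$, a positive multiple of $s!$, which is chosen last.

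**The tour.** Put $H=2^{m-3}$. List the sets of states containing $\{0,1,2\}$ as $X_1,\dots,X_H$, in order of nonincreasing size. Then $X_H=\{0,1,2\}$, and $X_{j'}\not\subseteq X_j$ for $j'<j$.

List the pairs $(j,q)$ with $q\in X_j$ and $q\ge2$ in lexicographic order as $(j_1,p_1),\dots,(j_M,p_M)$, and put $(j_0,p_0)=(1,1)$. We have $(j_M,p_M)=(H,2)$ and
$$M=\sum_{j}(|X_j|-2)=(m-1)2^{m-4}.$$

**The links.** For $1\le i\le M$, define a word $y_i$ as follows, where $p=p_{i-1}$.

- If $j_i=j_{i-1}$, choose $\alpha\in T_{p_i}$ with $\xi_s\tau_{p,p_i}\alpha\sim_s\xi_s$, and take $\phi_s(\tau_{p,p_i}\alpha)$.
- If $j_i=j_{i-1}+1$, choose $\alpha\in T_p$ with $\xi_s\tau_{p,p}\alpha\sim_s\xi_s$, and take $\phi_s(\tau_{p,p}\alpha)\,e$.

Lemma 4 provides $\alpha$. In both cases the word taken contains $\phi_s(\mathsf f)$, and so a factor $\bar a$. Replace one such factor by $\bar aa^\ell$, and call the result the *link* $y_i$. By (1), the replacement does not change the $\equiv_s$-class. Thus $|y_i|\ge\ell$, and $xy_i$ is $\equiv_s$-equivalent to $x$ or to $xe$.

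Lemma 3 gives the action of $y_i$ on a state $q\in X_{j_{i-1}}$:

(L1) If $q<p_{i-1}$, then $q\cdot y_i\in\{0,1\}$.

(L2) If $q=p_{i-1}$, then $q\cdot y_i=p_i$.

(L3) If $q>p_{i-1}$, then $j_i=j_{i-1}$ and $q\cdot y_i=q$.

For (L3), note that $p_{i-1}$ is then not the largest element of $X_{j_{i-1}}$, and that $p_i$ is the next one.

**The marked words.** Put $\nu=s!\,n_{s-1}$ and
$$v_0=a^\nu xe,\qquad u_i=a^{\nu+i\cdot s!}x\quad(1\le i\le M+1),\qquad v_i=u_iy_i\quad(1\le i\le M).$$
These *marked* words form $G_s$, ordered by
$$v_0\prec u_1\prec v_1\prec\dots\prec u_M\prec v_M\prec u_{M+1}.$$

The word $x$ begins with $\bar ab$. So $v_0,u_1,\dots,u_{M+1}$ have their first $b$ at different positions, and the only proper prefix relations in $G_s$ are those between $u_i$ and $v_i$. By (1), each marked word is $\equiv_s$-equivalent to $x$ or to $xe$. In $C_m$ it therefore reaches $0$ or $1$; each $u_i$ reaches $0$, and $v_0$ reaches $1$.

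Give $v_i$ the *colour* $j_i$, and give $u_i$ the colour $j_{i-1}$ for $i\le M$. The word $u_{M+1}$ has no colour. Colours are nondecreasing along the order.

**The positive examples.** Put
$$Z_j=\{b\}\cup\{a^{m-q}\mid 0\le q<m,\ q\notin X_j\},\qquad z^*=a^{\ell+m-2}.$$
Every word of $Z_j$ is accepted from every state of $X_j$. The word $z^*$ is rejected from the state $2$ only.

Let $P_s$ consist of $u_{M+1}z^*$ and all words $wz$ such that $w$ has some colour $j$ and $z\in Z_j$. Then $P_s\subseteq L^{(m)}$.

Put $n_s=\|P_s\|$. We have $\ell\le n_s\le\ell+c_s$ for a computable number $c_s$ that does not depend on $\ell$. Choose $\ell>Mc_s$, so that
$$(M+1)\ell>Mn_s.\tag{3}$$
All words of $G_s$ have length greater than $n_{s-1}$ and at most $n_s$.

**The SMS.** Order $\Sigma^*$ by
$$\cdots\prec G_6\prec G_5\prec G_4\prec(\text{all other words, in length-lexicographic order}).$$

**Lemma 5.** *For any choice of the parameters $\ell$, this SMS belongs to $\mathcal O_2$ and has boundary $\lambda$. It is computable if each $\ell$ is chosen least possible.*

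*Proof.* Intervals are clearly finite. The words before $\lambda$ are those of $G=\bigcup_sG_s$. By (2), for each $s$, all but finitely many of them lie in two classes of $\equiv_s$. Every DFA can be completed, so $G$ is up-to-2-state infinite.

The parent of a nonempty word outside $G$ either lies in $G$ or is a shorter word outside $G$. In both cases it comes earlier, so $\lambda$ is a boundary.

To compare two words, carry out the stages until $n_s$ exceeds both lengths. □

### 5.3 Proof of Necessity

Fix a stage $s$. Let $L=L^{(m)}$ with $m=m(s)$, and let $S_+=P\cup P_s$, where $P\subseteq L$ and $\|P\|\le n_{s-1}$. Then $\|S_+\|=n_s$. The words of later stages are too long to belong to $Pr(S_+)$, so every run begins by processing $G_s$.

Let $B_j$ be the set of marked words of colour $j$. Let $\pi^\circ$ consist of $B_1,\dots,B_H$ and singletons. Let $\pi^*$ be obtained from $\pi^\circ$ by adding $u_{M+1}$ to $B_H$.

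**Lemma 6.** *The partition $\pi^\circ$ is safe. Every word of $L(A_0/\pi^*)\setminus L$ has length at least $(M+1)\ell$.*

*Proof.* Consider an accepting path in either automaton. If it avoids $B_1,\dots,B_H$, it spells a word of $S_+$. Otherwise cut it at its visits to these blocks. Each piece follows the prefix tree, which leaves the following possibilities.

- The first piece spells a marked word.
- Each middle piece spells a link $y_i$ and goes from $B_{j_{i-1}}$ to $B_{j_i}$.
- The last piece starts in some $B_j$. It spells a word of $Z_j$, or, only for $\pi^*$ and $j=H$, the word $z^*$.

For the last item we use that no marked word is a prefix of a word of $P$, and that the words of $Z_j$ are shorter than the links.

At each visit, record the pair $(j,q)$, where $B_j$ is the block visited and $q$ is the current state of $C_m$. Give the pairs $(j,0)$ and $(j,1)$ rank $0$, and give $(j_i,p_i)$ rank $i$. The pairs that have a rank are exactly those with $q\in X_j$.

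The first recorded pair has rank $0$. By (L1)–(L3), a link takes a pair with a rank to a pair with a rank, and raises the rank by at most one. So the last recorded pair satisfies $q\in X_j$.

If the last piece lies in $Z_j$, the word is therefore in $L$. If the last piece is $z^*$ and the word is not in $L$, then the last pair is $(H,2)$, which has rank $M$. The word then contains at least $M$ links followed by $z^*$, and each of these has length at least $\ell$. □

**Lemma 7.** *In a run on $(S_+,S_-)$ whose output accepts exactly $L$, the partition after processing $G_s$ is $\pi^\circ$. Moreover, $S_-$ contains a word accepted by $A_0/\pi^*$.*

*Proof.* All partitions of the run are safe. We show by induction that, until $u_{M+1}$ is reached, the processed blocks are the colour classes of the processed words. This holds when only $v_0$ is processed.

**(Claim)** Suppose that the statement holds and that $v_k$ has been processed. Then the word $W_k=v_0y_1\cdots y_k$ leads to the block of colour $j_k$, and reaches $p_k$ in $C_m$.

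*Proof of Claim.* For $1\le i\le k$, the words $v_{i-1}$ and $u_i$ are processed and have the same colour, so they share a block. This gives the first assertion. The second follows from $0\cdot v_0=1=p_0$ and (L2). [*End of Claim*]

**(I)** Suppose that the next word $w$ has colour $j$. Let $j'<j$, and choose $q\in X_{j'}\setminus X_j$. Then $(j',q)=(j_k,p_k)$ for some $k$. The word $v_k$ has a smaller colour than $w$, so it has been processed. Since $wa^{m-q}\in S_+$, merging $w$ with the block of colour $j'$ would make the automaton accept $W_ka^{m-q}\notin L$. So the run does not make this merge.

If no processed word has colour $j$, then $w$ therefore stays alone. Otherwise, merging $w$ with the block of colour $j$ gives a refinement of $\pi^\circ$, which is safe by Lemma 6. That block is then admissible. The algorithm must merge $w$, and this block is the only possibility left. The induction is complete.

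**(II)** Suppose that the next word is $u_{M+1}$. The current partition is $\pi^\circ$. For each $j$ there is $k$ with $(j_k,p_k)=(j,2)$. Merging $u_{M+1}$ with $B_j$ would make the automaton accept $W_kz^*\notin L$. So the run makes no merge. In particular $B_H$ is not admissible, which means that $A_0/\pi^*$ accepts a word of $S_-$. □

*Proof of Theorem 2.* Take the computable SMS of Lemma 5. Given $m$ and $P$, choose $s$ with $m(s)=m$ and $n_{s-1}\ge\|P\|$, and put $S_+=P\cup P_s$. If a run outputs an automaton for $L^{(m)}$, then Lemmas 6 and 7 and inequality (3) give
$$\|S_-\|\ge(M+1)\ell>M\|S_+\|.$$
The processed blocks $B_1,\dots,B_H,\{u_{M+1}\}$ are never merged with one another. So the output has more than $H=2^{m-3}$ states. □

**Corollary 1.** *For nondecreasing $g$, the following are equivalent.*

1. *Every SMS identifies every regular language with lead $g$.*
2. *Every SMS in $\mathcal O_2$ that has a boundary does so.*
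3. *$g(n)/n\to\infty$.*

*Proof.* Clearly 1 implies 2.

Assume 3. If $L$ is infinite, then $\|S_+\|$ tends to infinity along any presentation, so eventually $g(\|S_+\|)\ge m2^m\|S_+\|$. If $L$ is finite, then $\|S_+\|$ is bounded, and only finitely many negative examples are required. In both cases the hypotheses of Theorem 1 hold from some point on. This gives 1.

Assume that 3 fails, so that $g(n)\le cn$ for some constant $c$ and infinitely many $n$. Fix $m\ge4$ with $M=(m-1)2^{m-4}\ge2c$. At each stage with $m(s)=m$, take a large $n$ with $g(n)\le cn$, and let $\ell$ be the largest multiple of $s!$ with $\ell+c_s\le n$. If $n$ is large enough, then $\ell>Mc_s$ and $n/2\le n_s\le n$. Hence
$$g(n_s)\le g(n)\le 2cn_s\le Mn_s.$$

Present $L^{(m)}$ in rounds, one for each such stage, omitting repetitions. A round first lists the negative words of length at most $Mn_s$. It then lists $P_s$ and the positive words of length at most $n_{s-1}$. This presentation has lead $g$. By Lemmas 6 and 7 and inequality (3), every run at the end of every round is wrong. By Lemma 5, statement 2 fails. □

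## 6 Strategies without a Boundary

We now keep the first condition of $\mathcal O_{\rm R}$ and drop the second.

**Theorem 3.** *Let $g$ be nondecreasing. Every SMS in $\mathcal O_1$ identifies every regular language with lead $g$ if and only if $n-g(n)$ is bounded above.*

*Proof.* **(Sufficiency)** Let $g(n)\ge n-c$ for all $n$, where $c\in\mathbf N$. Fix an SMS in $\mathcal O_1$ and a target $L$, and put $k=m^2+m+c$.

By the definition of $\mathcal O_1$, there is a finite interval $I$ that contains all words of length at most $k$, and such that all words $w\preceq\min I$ are equivalent. From some point of the presentation on, the sample contains every word of length at most $\|I\|+m$. Fix such a sample, and put $n=\|S_+\|$. Then $I\cap Pr(L)\subseteq Pr(S_+)$, and $S_-$ contains all negative words of length at most $n-c$.

**(Claim I)** Up to the end of $I$, the processed blocks are the equivalence classes of the processed words.

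*Proof of Claim I.* A partition whose blocks consist of equivalent words is safe. So the block equivalent to the next word, if there is one, is admissible. Up to $\min I$ there is no other processed block.

After $\min I$, each processed block contains a word of $I$. Suppose that $u,v\in I\cap Pr(L)$ are inequivalent. Some $z$ with $|z|<m$ puts one of $uz,vz$ in $S_+$ and the other in $S_-$. Hence no admissible merge puts $u$ and $v$ in the same block. [*End of Claim I*]

At the end of $I$, there is thus one processed block $B_p$ for each live state $p$. It contains a shortest word $x_p$ reaching $p$. These blocks carry a copy of the live part of $D$.

**(Claim II)** From then on, the partition stays safe and no new processed block appears.

*Proof of Claim II.* Suppose that this holds for the current partition $\pi$. Every word of $L_p$ is accepted from $B_p$, so safety gives $U_\pi(B_p)={\uparrow}p$.

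Write the next word as $w=uy$, where $u\in B_p$ is its longest processed prefix. The words leading to $\{w\}$ are the words $vy$ such that $v$ leads to $B_p$. Hence $U_\pi(\{w\})={\uparrow}(p\cdot y)$. The state $p\cdot y$ is live, since $w$ extends to a positive example and $\pi$ is safe. By Lemma 1, the block $B_{p\cdot y}$ is admissible. So $w$ is merged with some block.

It remains to show that the new partition is safe, whichever block was chosen. An accepting path consists of segments between processed blocks, followed by a last segment, possibly empty, to a final state. Consider one of these segments, starting in $B_p$ and labelled $y$. Put $Y=L_q$ if it is a segment to $B_q$, and $Y=\{\lambda\}$ if it is the last segment. It suffices to prove $Y\subseteq L_{p\cdot y}$, because these inclusions, applied from the end of the path backwards, put its label in $L$.

The segment comes from some $u\in B_p$ with $uy\in B_q$, or with $uy\in S_+$ in the case of the last segment.

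- If $|u|<k$, then the children of $u$ are processed. So $|y|\le1$ and $u,uy\in I$, and the inclusion follows from Claim I.
- If $|u|\ge k$, then $|y|\le n-k$. Were the inclusion false, some $z\in Y\setminus L_{p\cdot y}$ would have $|z|<m^2$. The automaton would accept $x_pyz\notin L$, whose length is less than $m+(n-k)+m^2=n-c$. This word lies in $S_-$, contrary to admissibility.

[*End of Claim II*]

The output is safe and contains the live part of $D$, so its language is $L$.

**(Necessity)** Suppose that $n-g(n)$ is unbounded above. Choose $2=k_0<k_1<\cdots$ such that
$$N_j:=\max(g(k_j),k_{j-1})<k_j-k_{j-1}\qquad(j\ge1).$$
Take the length-lexicographic order, and for each $j\ge1$ move $a^{k_j}$ to just before the words of length $k_{j-1}+1$. This SMS has finite intervals and least element $\lambda$, so it is in $\mathcal O_1$.

Present $L=a^*\cup\{b\}$ in rounds. Round $j$ lists the new negative words of length at most $N_j$, and then the new positive words of length at most $k_j$. This presentation has lead $g$.

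Consider the sample at the end of round $j$. When the leaf $a^{k_j}$ is processed, the words $a^i$ with $k_{j-1}<i<k_j$ are still unprocessed. The block of $\lambda$ is already final. So any word that becomes accepted by merging $a^{k_j}$ with this block must traverse the whole chain from $a^{k_{j-1}}$ to $a^{k_j}$. Such a word is longer than $N_j$, and hence the block of $\lambda$ is admissible.

The parent of $a^{k_j}$ is a singleton with no other successor, so no block is preferred. The run that takes the earliest admissible block, as the original RPNI does, makes this merge. Its output accepts $a^{k_j}b\notin L$. This happens in every round. □

In particular, on presentations sorted by length, every SMS in $\mathcal O_1$ identifies all regular languages. This includes every SMS of order type $\omega$.

## 7 Conclusions

The two conditions of $\mathcal O_{\rm R}$ have very different costs. Without the second, it is enough that negative examples keep pace with positive ones. If the first is weakened from 1 to 2, negative examples must in the worst case be longer by a factor $\Theta(m2^m)$, and no total order requires more.

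### 7.1 The Role of Nondeterminism

An SMS outside $\mathcal O_1$ can force RPNI to merge inequivalent words. Algorithm 1 can recover from this because its hypotheses may be nondeterministic. By Theorem 2, the price can be an output with exponentially many states, whatever the negative sample is.

A variant that visits the prefixes in the same order but folds after each merge, in the manner of [11], cannot recover. On the samples of Section 5.3, its first merge identifies $v_0$ with $u_1$. This adds only the word $v_0y_1b\in L$ to the accepted language, so the merge is made for every $S_-$. But $v_0$ and $u_1$ are inequivalent, so no DFA in which they reach the same state accepts exactly $L$. For this variant and our SMS, no lead suffices.

### 7.2 Future Works

Theorems 1 and 2 differ by the factor $16m/(m-1)$, and we have not determined the exact constant. Our lower bounds use two letters, so the one-letter case remains to be treated. Finally, the positive samples of Theorem 2 are sparse. It would be of interest to find the exact order of the worst-case ratio when $S_+$ contains all words of the target up to some length.
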